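\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,dsfont}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{conditionL}{Condition $L$}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\toD}{\overset{\mathcal D}{\to}}
\newcommand{\toDD}{\overset{\mathcal D_D}{\to}}
\newcommand{\toP}{\overset{\Prob}{\to}}

\title{A L\'evy--Khintchine theorem for kernel-based test-statistics}
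\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all limit laws of kernel test-statistics built from sums of i.i.d.\ linear functionals, or equivalently of $U$-statistics of degree two. The kernel and the distribution of the data may depend on the sample size in any way, and no moments are assumed. The limits are exactly the laws of the quadratic functionals of a Gaussian sequence and a Poisson process whose pairs of points carry independent marks. In the same generality we give necessary and sufficient conditions for tightness, for asymptotic normality, and for consistency of the Rademacher wild bootstrap. We also study degenerate statistics of bounded variance with no influential observation, no dominant eigenvalue and an atomless limit. For these, the bootstrap $p$-value is asymptotically uniform if and only if the limit is symmetric. We apply this to the kernelised generalised covariance measure with known regression functions.
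\end{abstract}

\section{Introduction}

This paper asks which laws can arise as the limit of a kernel test-statistic. Let $X_1,\ldots,X_n$ be i.i.d.\ with law $P_n$, let $\cH_n$ be a separable reproducing kernel Hilbert space (RKHS), and let $\xi_n$ be a measurable map from the sample space to $\cH_n$. Consider the weighted linear test-statistic and its kernelisation,
\begin{equation}\label{eq:Psi}
S_n(\omega)=\sum_{i=1}^n\langle \xi_n(X_i),\omega\rangle_{\cH_n},\qquad
\Psi_n=\sup_{\|\omega\|_{\cH_n}=1}S_n(\omega)^2=\Big\|\sum_{i=1}^n\xi_n(X_i)\Big\|_{\cH_n}^2 .
\end{equation}
For example, $X_i=(Y_i,Y_i')$ and $\xi_n(X_i)=n^{-1/2}(K_{Y_i}-K_{Y_i'})$ give the maximum mean discrepancy for samples of equal size \cite{gretton}. Kernel Stein discrepancies also have this form, and so does the kernelised generalised covariance measure when the regression functions are known.

Fern\'andez and Rivera \cite{FR} proposed to analyse all kernelised statistics within one framework. For a fixed RKHS they gave three conditions that are necessary and sufficient for $S_n$ to converge to a Gaussian functional, in which case $\Psi_n$ converges to a weighted sum of $\chi^2_1$ variables. Their necessity theorem concerns $S_n$. It leaves open what $\Psi_n$, and the test based on it, can do when the conditions fail. This happens when the length-scale shrinks, when the dimension grows, or when the tails are heavy.

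Several other limits have been found, each under its own assumptions. Normal limits go back to Hall \cite{hall} and de Jong \cite{dejong}. Infinitely divisible limits appear in \cite{JJ,DDMS}. In high dimension a normal and a chi-squared component can coexist \cite{huang}. Recent Gaussian and bootstrap approximations in this direction include \cite{CD,spark}. For sums of i.i.d.\ variables, the L\'evy--Khintchine theorem tells us when such a list is complete \cite{GK}. To our knowledge there has been no corresponding theorem for \eqref{eq:Psi}. We prove one, and use it to settle when the usual calibrations work. In outline:
\begin{itemize}
\item[i)] Every limit in law of a centred and scaled $\Psi_n$ agrees, outside events of arbitrarily small probability, with a variable of the form
\[
c+\sum_k a_kZ_k+\frac12\sum_{k,l}b_{kl}(Z_kZ_l-\delta_{kl})
+\sum_i\Big(f(\theta_i)+\sum_k\gamma_k(\theta_i)Z_k\Big)+\sum_{i<j}g(\theta_i,\theta_j,\zeta_{ij}).
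\]
Here the $Z_k$ are standard normal, $(\theta_i)$ is a Poisson process, the $\zeta_{ij}$ are independent marks, and the Poisson sums are compensated. Every such law occurs. See Theorems~\ref{thm:main} and~\ref{thm:converse}.
\item[ii)] The limit is standard normal if and only if, up to an $o_p(1)$ term, the statistic has mean zero and variance tending to one, satisfies a Lindeberg condition, and has no dominant eigenvalue. See Theorem~\ref{thm:normal}.
\item[iii)] The Rademacher wild bootstrap can be consistent only when the limit is a centred weighted sum of $\chi^2_1$ variables plus an independent normal variable. Theorem~\ref{thm:boot} gives the exact condition. Theorem~\ref{thm:pvalue} shows that the $p$-value can be asymptotically uniform even without consistency.
\end{itemize}

The closest earlier classifications each contain some of the terms in i). Limits of double Wiener integrals are described in \cite{NP}, and limits of quadratic forms with $0$--$1$ coefficients in \cite{BMM,BDMM}. Poisson vertices with independently marked edges come from Kallenberg's representation of exchangeable random measures in the plane \cite{K90,K05}, which also describes limits of sampled sparse graphs \cite{BCCV}. Our picture of hubs, stars and isolated pairs is borrowed from there. Those measures are non-negative, so they have neither compensators nor Gaussian terms. Here we must treat jumps, Gaussian terms and their interaction together. Criteria for normality of double Poisson integrals are known under fourth-moment hypotheses \cite{PT,DP}. For a fixed kernel, Gin\'e and Zinn \cite{GZ} showed that the usual moment conditions are necessary. Our symmetrisation follows theirs in spirit, our truncation by degrees adapts \cite{K90,LZ}, and the passage to Poisson integrals is due to Dynkin and Mandelbaum \cite{DM}.

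We write $\toP$ and $\toD$ for convergence in probability and in distribution. Limits are taken as $n\to\infty$ unless another index is shown. Sample spaces are standard Borel, and $C$ is a constant that may change from line to line.

\section{Limits of kernelised linear test-statistics}

For any constants $c_n$ and $s_n>0$, the variable $(\Psi_n-c_n)/s_n$ equals
\begin{equation}\label{eq:U}
U_n=\sum_{i<j}h_n(X_i,X_j),
\end{equation}
where $s_nh_n(x,y)=2\langle\xi_n(x),\xi_n(y)\rangle+(\|\xi_n(x)\|^2+\|\xi_n(y)\|^2)/(n-1)-c_n/\binom n2$. We therefore study \eqref{eq:U} for an arbitrary symmetric measurable function $h_n$.

Let $\mu_n=nP_n$. From now on $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu_n)$ or $L^2(\mu_n^2)$, and $\|g\|_\op$ is the norm of the integral operator with kernel $g$ on $L^2(\mu_n)$. A square-integrable pair $(f,g)$ is \emph{canonical} if $\int f\,d\mu_n=0$, $g$ is symmetric, and $\int g(\cdot,y)\mu_n(dy)=0$. For such a pair,
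\[
V_n(f,g)=\sum_{i=1}^nf(X_i)+\sum_{i<j}g(X_i,X_j)
\]
is centred and has variance $\|f\|^2+\frac{n-1}{2n}\|g\|^2$. Our first result says that tightness alone produces such pairs.

\begin{theorem}\label{thm:tight}
The sequence $(U_n)$ is tight if and only if for every $\varepsilon>0$ there are constants $c_n$ and canonical pairs $(f_n,g_n)$ such that
\[
\sup_n\big(|c_n|+\|f_n\|+\|g_n\|\big)<\infty\qquad\text{and}\qquad
\limsup_n\Prob\big(U_n\neq c_n+V_n(f_n,g_n)\big)\le\varepsilon .
\]
\end{theorem}

We next define the limits. Let $(\theta_i)$ be a Poisson process with finite intensity $\mu$, and give each pair of points an independent mark $\zeta_{ij}$, uniform on $[0,1]$. Let $f(x)$ and $g(x,y,\zeta)$ be square-integrable, with $g$ symmetric in $(x,y)$, and put $\bar g=\int_0^1g\,d\zeta$. Define
\begin{align*}
I(f)&=\sum_if(\theta_i)-\int f\,d\mu,\\
J(g)&=\sum_{i<j}g(\theta_i,\theta_j,\zeta_{ij})-\sum_i\int\bar g(\theta_i,y)\mu(dy)+\frac12\iint\bar g\,d\mu^2 .
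\end{align*}
These variables are centred and uncorrelated, with variances $\|f\|^2$ and $\|g\|^2/2$. Thus $I$ and $J$ extend by isometry to $\sigma$-finite $\mu$. If $g$ does not depend on $\zeta$, then $2J(g)$ is the usual double Poisson integral \cite[Chapter 12]{LP}.

Take $\mu$ to be Lebesgue measure on $[0,\infty)$, and let $(Z_k)$ be an independent sequence of i.i.d.\ standard normal variables. Let $\cQ_2$ be the space of variables
\begin{equation}\label{eq:Q}
Q=c+\sum_ka_kZ_k+\frac12\sum_{k,l}b_{kl}(Z_kZ_l-\delta_{kl})+I(f)+\sum_kZ_kI(\gamma_k)+J(g),
\end{equation}
where $b$ is symmetric and $\sum a_k^2+\sum b_{kl}^2+\|f\|^2+\sum\|\gamma_k\|^2+\|g\|^2<\infty$. The series converge in $L^2$. Let $\cQ$ be the space of variables $Q$ such that for every $\varepsilon>0$ some $Q'\in\cQ_2$ has $\Prob(Q\neq Q')\le\varepsilon$. This localisation admits large jumps. For sums, the same step leads from the infinitely divisible laws of finite variance to all infinitely divisible laws.

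\begin{theorem}\label{thm:main}
If $U_n$ converges in distribution, then the limit is the law of an element of $\cQ$. More generally, let $(U_n^1),(U_n^2),\ldots$ be tight sequences of the form \eqref{eq:U}, all computed from the same sample. Then along a subsequence they converge jointly in distribution to elements $Q^1,Q^2,\ldots$ of $\cQ$.
\end{theorem}

The joint statement covers tests that combine several kernels. It also covers wild bootstrap replicates, since the bootstrap weights can be made part of the observations. The class $\cQ$ cannot be reduced, even under the null hypothesis $\E\,\xi_n(X_1)=0$.

\begin{theorem}\label{thm:converse}
Let $Q\in\cQ$, and let $\cH$ be an infinite-dimensional separable RKHS. There are laws $P_n$ on finite sets, maps $\xi_n$ into $\cH$ with $\E\,\xi_n(X_1)=0$, and constants $c_n$ such that $\Psi_n-c_n\toD Q$.
\end{theorem}

\subsection{Proofs of Theorems \ref{thm:tight}, \ref{thm:main} and \ref{thm:converse}}

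Throughout, $W_1,\ldots,W_n$ are independent Rademacher signs, and $X_1',\ldots,X_n'$ is an independent copy of the sample. The \emph{swapped sample} has $i$th entry $X_i$ if $W_i=1$ and $X_i'$ otherwise. It has the same law as the original sample.

A polynomial $p$ of degree two in the signs satisfies Bonami's inequality $\E p^4\le81(\E p^2)^2$ \cite[Chapter 9]{OD}. If its coefficients are random and independent of the signs, the Paley--Zygmund inequality gives
\begin{equation}\label{eq:PZ}
\Prob(\E_Wp^2>2x^2)\le324\,\Prob(|p|>x),
\end{equation}
where $\E_W$ integrates over the signs only.

\subsubsection{Proof of Theorem \ref{thm:tight}}

\begin{proof}
Sufficiency follows from Chebyshev's inequality. Suppose that $(U_n)$ is tight. Put $Y_i=(X_i,X_i')$ and
\[
H\big((x,x'),(y,y')\big)=h_n(x,y)-h_n(x',y)-h_n(x,y')+h_n(x',y').
\]
On the swapped sample, $U_n$ is a polynomial of degree two in which $W_iW_j$ has coefficient $H(Y_i,Y_j)/4$. By \eqref{eq:PZ}, $\sum_{i<j}H(Y_i,Y_j)^2$ is tight.

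Fix $\varepsilon\le1/400$. Lemma~\ref{lem:degree} in the appendix gives sets $G=G_n$ and a constant $M$ such that, for large $n$,
\[
n\Prob(Y_1\notin G)\le\varepsilon,\qquad n^2\Prob\big(Y_1,Y_2\in G,\ |H(Y_1,Y_2)|>M\big)\le\varepsilon,\qquad n^2\E H'(Y_1,Y_2)^2\le C,
\]
where $H'=H\ind_{G\times G}\ind_{\{|H|\le M\}}$. For sample points $u,v$, put $Y^u=(X_1,u)$, $Y^v=(X_2,v)$ and
\[
\pi(u,v)=n\Prob(Y^u\notin G)+n\Prob(Y^v\notin G)+n^2\Prob\big(Y^u,Y^v\in G,\ |H(Y^u,Y^v)|>M\big).
\]
The mean of $\pi$ under $P_n^2$ is at most $3\varepsilon$. By Markov's inequality we can fix $u,v$ with $\pi(u,v)\le9\varepsilon$ and $n^2\E H'(Y^u,Y^v)^2\le3C$.

The difference $h_n(x,y)-H((x,u),(y,v))$ is a function of $x$ plus a function of $y$. Hence, outside an event of probability $9\varepsilon$, the variable $U_n$ equals $\frac12\sum_{i\ne j}H'((X_i,u),(X_j,v))$ plus an i.i.d.\ sum. By the Hoeffding decomposition this can be written as
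\[
V_n(0,g_n)+\sum_ib_n(X_i),\qquad\text{with $g_n$ canonical and }\|g_n\|^2\le3C.
\]
It follows that $\Prob(|\sum_ib_n(X_i)|>M')\le10\varepsilon$ for some $M'$ and all large $n$. By Lemma~\ref{lem:linear}, this sum equals $c_n+V_n(f_n,0)$ outside an event of probability $160\varepsilon$, with $c_n$ and $\|f_n\|$ bounded. The total exceptional probability is at most $169\varepsilon$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}

Replace $n$ by an independent Poisson sample size $\nu$ with mean $n$. The sample becomes a Poisson process with intensity $\mu_n$, and $V_n(f,g)$ becomes $I(f)+J(g)$. By orthogonality of the summands, the mean square of the change is
\begin{equation}\label{eq:poisson}
\frac{\E|\nu-n|}{n}\|f\|^2+\frac{\E|\binom\nu2-\binom n2|}{n^2}\|g\|^2\le Cn^{-1/2}(\|f\|^2+\|g\|^2).
\end{equation}
We can therefore work with Poisson integrals. Put $\chi(z)=e^{\ii z}-1-\ii z$, so that $\E e^{\ii I(u)}=\exp\int\chi(u)\,d\mu$. Note that $|\chi(z)|\le z^2/2$, $|\chi'(z)|\le|z|$ and $|\chi''|\le1$. The next lemma says when the pairs in $J(r)$ behave as if they were independent of each other and of the points.

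\begin{lemma}\label{lem:pairs}
Let $\mu$ be finite. Let $u(x)$ and the symmetric function $r(x,y)$ satisfy $\|u\|,\|r\|\le B$ and $\|r(y,\cdot)\|^2\le\eta$ for almost all $y$. Then
\[
\Big|\E e^{\ii(I(u)+J(r))}-\exp\Big(\int\chi(u)\,d\mu+\frac12\iint\chi(r)\,d\mu^2\Big)\Big|\le C_B\big(\|r\|_\op+\sqrt\eta\big).
\]
\end{lemma}

\begin{proof}
We may assume $\eta\le1$. Write $w(y)=\|r(y,\cdot)\|^2$, so that $\int w^2d\mu\le B^2\eta$. Give the points independent uniform arrival times in $[0,1]$. Let $I_t,J_t$ be the integrals for the points that have arrived by time $t$, which have intensity $t\mu$. Put $F_t=I_t(u)+J_t(r)$ and $A_t(y)=I_t(r(y,\cdot))$.

When a point $y$ arrives, $F_t$ jumps by $u(y)+A_{t-}(y)$. Between arrivals its derivative is $-\int(u+A_t)\,d\mu$. Thus $\varphi(t)=\E e^{\ii F_t}$ satisfies
\[
\varphi(t)=1+\int_0^t\E\big(e^{\ii F_s}\Gamma_s\big)\,ds,\qquad\text{where}\quad\Gamma_s=\int\chi(u+A_s)\,d\mu .
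\]
Adding a point $x$ changes $\Gamma_t$ by $\int r(x,\cdot)\chi'(u+A_t)\,d\mu$, up to an error of at most $w(x)/2$. The Poincar\'e inequality for Poisson processes \cite[Chapter 18]{LP} bounds the variance by the integrated mean square of this change. Hence
\[
\E|\Gamma_t-\E\Gamma_t|^2\le2\|r\|_\op^2\,\E\|u+A_t\|^2+\tfrac12\int w^2d\mu\le4B^2\|r\|_\op^2+B^2\eta .
\]
Next let $\rho(y)=\int\chi(r(y,\cdot))\,d\mu$. Then $|\rho|\le w/2$ and $\operatorname{Re}\rho\le0$, and pointwise in $y$,
\[
\E\chi(u+A_t)=\chi(u)+e^{\ii u}(e^{t\rho}-1)=\chi(u)+t\rho+O(|u|w+w^2).
\]
So $\E\Gamma_t$ is within $C_B\sqrt\eta$ of $m(t)=\int\chi(u)\,d\mu+t\iint\chi(r)\,d\mu^2$. We obtain $|\varphi'-m\varphi|\le C_B(\|r\|_\op+\sqrt\eta)$ almost everywhere. Since $\operatorname{Re}m\le0$, the same bound holds for $|\varphi(1)-\exp\int_0^1m|$.
\end{proof}

\begin{proposition}\label{prop:structure}
For each $m\ge1$, let $f_n^m$ and the symmetric functions $g_n^m$ satisfy $\sup_n(\|f_n^m\|+\|g_n^m\|)<\infty$. Put $F_n^m=I(f_n^m)+J(g_n^m)$, for a Poisson process with intensity $\mu_n$. Along a subsequence, $(F_n^m)_{m\ge1}$ converges in distribution in $\R^\N$ to a sequence of elements of $\cQ_2$.
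\end{proposition}

\begin{proof}
After rescaling, $\|f_n^m\|^2+\|g_n^m\|^2\le2^{-m}$. We pass to subsequences freely and usually omit $n$. We also omit $m$ from statements that hold for every $m$. Define
\[
w(x)=\sum_m\big(f^m(x)^2+\|g^m(x,\cdot)\|^2\big),\qquad\text{so that}\quad\int w\,d\mu\le1 .
\]

\emph{Step 1: hubs and light points.} Consider the shells $\cB_1=\{w>1\}$ and $\cB_j=\{1/j<w\le1/(j-1)\}$ for $j\ge2$. We may assume that $\int_{\cB_j}w\,d\mu\to s_j$ for each $j$, where $\sum s_j\le1$. Choose $j_n\to\infty$ so slowly that $\sum_{j\le j_n}|\int_{\cB_j}w\,d\mu-s_j|\to0$. The points of $\cL=\{w\le1/j_n\}$ are called light. For fixed $M$, the points of $\cB=\cB_1\cup\dots\cup\cB_M$ are called hubs. Restricting $f$ and $g$ to $\cL\cup\cB$ changes $F$ by a variable of mean square at most $\sum_{j>M}s_j+o(1)$.

Markov's inequality gives $\mu(\cB_j)\le j$. We adjoin to each shell an extra atom, which is not light and on which all functions vanish, so that $\mu(\cB_j)=j$ exactly. This does not change $F$.

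\emph{Step 2: the Gaussian directions.} Define a positive operator $T$ on $L^2(\cL,\mu)$ by
\[
\langle Tu,u\rangle=\sum_m\Big(\langle f^m,u\rangle^2+\int\langle g^m(x,\cdot),u\rangle^2\mu(dx)\Big),
\]
where $x$ ranges over the whole space. Its trace is $\int_\cL w\,d\mu\le1$. Let $\kappa_{n,1}\ge\kappa_{n,2}\ge\dots$ be its eigenvalues, with orthonormal eigenfunctions $\phi_k$. The kernel of $T$ is the Gram kernel of the vectors $(f^m(y),g^m(\cdot,y))_m$, which have squared norm $w(y)$. Bessel's inequality therefore gives $\sum_k\kappa_{n,k}\phi_k(y)^2\le w(y)$.

We may assume that $\kappa_{n,k}\to\kappa_k$ for each $k$. Indices with $\kappa_k=0$ are omitted from all sums below. Let $k_n$ increase to the number of positive $\kappa_k$, which may be infinite. If it does so slowly enough, then $\sum_{k\le k_n}|\kappa_{n,k}-\kappa_k|\to0$, and there is $\eta=\eta_n\to0$ with
\begin{equation}\label{eq:eta}
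\kappa_{n,k_n+1}\le\eta,\qquad w(y)\le\eta,\qquad\sum_{k\le k_n}\phi_k(y)^2\le\eta\qquad(y\in\cL).
\end{equation}
Put $a_k=\langle f,\phi_k\rangle$, $\gamma_k(x)=\langle g(x,\cdot),\phi_k\rangle$ and $b_{kl}=\langle\gamma_k,\phi_l\rangle$. Then
\begin{equation}\label{eq:coef}
a_k^2+\|\gamma_k\|^2\le\kappa_{n,k},\qquad\sum_lb_{kl}^2\le\kappa_{n,k},
\end{equation}
and we may assume that every $a_k$ and $b_{kl}$ converges. The remainders are
\[
r=g\ind_{\cL\times\cL}-\sum_{k,l\le k_n}b_{kl}\,\phi_k\otimes\phi_l,\qquad
v_x=g(x,\cdot)\ind_\cL-\sum_{k\le k_n}\gamma_k(x)\phi_k .
\]
On the orthogonal complement of $\phi_1,\ldots,\phi_{k_n}$ the operator $T$ has norm at most $\eta$. Hence
\begin{equation}\label{eq:small1}
\Big\|f\ind_\cL-\sum_{k\le k_n}a_k\phi_k\Big\|^2\le\eta,\qquad\|r\|_\op\le2\sqrt\eta,\qquad\int\langle v_x,u\rangle^2\mu(dx)\le\eta\|u\|^2\ \text{ for all }u.
\end{equation}
The two pointwise bounds in \eqref{eq:eta}, together with \eqref{eq:coef} and the Cauchy--Schwarz inequality, give
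\begin{equation}\label{eq:small2}
\|r(y,\cdot)\|^2\le4\eta,\qquad\int v_x(y)^2\mu(dx)\le4\eta\qquad(y\in\cL).
\end{equation}

\emph{Step 3: a finite approximation.} Let $Z_{n,k}=I(\phi_k)$, and let $x_1,\ldots,x_q$ be the Poisson points in $\cB$. Define
\begin{align}\label{eq:FM}
F_{(M)}={}&J(r)+\sum_{k\le M}a_kZ_{n,k}+\frac12\sum_{k,l\le M}b_{kl}(Z_{n,k}Z_{n,l}-\delta_{kl})\nonumber\\
&+I(f\ind_\cB)+\sum_{j=1}^qI(v_{x_j})+\sum_{k\le M}Z_{n,k}I(\gamma_k\ind_\cB)+J(g\ind_{\cB\times\cB}).
\end{align}
We claim that
\begin{equation}\label{eq:approx}
\lim_{M\to\infty}\limsup_n\E(F-F_{(M)})^2=0 .
\end{equation}
First restrict to $\cL\cup\cB$, as in Step 1. The pairs made of a hub and a light point contribute the compensated sum of $I(g(x,\cdot)\ind_\cL)$ over $x\in\cB$. Now insert the decompositions of Step 2. By \eqref{eq:coef}, the terms with an index in $(M,k_n]$ have mean square at most $C\sum_{k>M}\kappa_k+o(1)$. By \eqref{eq:small1}, the remainder of $f\ind_\cL$ is negligible, and the compensator $\int_\cB I(v_x)\mu(dx)$ has variance at most $\eta\mu(\cB)\to0$. Finally,
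\[
J\Big(\sum_{k,l\le M}b_{kl}\,\phi_k\otimes\phi_l\Big)=\frac12\sum_{k,l\le M}b_{kl}\big(Z_{n,k}Z_{n,l}-\delta_{kl}-I(\phi_k\phi_l)\big),
\]
and $\|\phi_k\phi_l\|^2\le\eta$. This proves \eqref{eq:approx}.

\emph{Step 4: asymptotic independence.} Fix $M$ and condition on $q$, whose law does not depend on $n$. The hubs $x_j$ are then i.i.d.\ with law $\mu(\cdot\cap\cB)/\mu(\cB)$, and they are independent of the light points. Given the hubs, consider the joint characteristic function of
\[
(J(r^m))_m,\qquad(Z_{n,k})_{k\le M},\qquad(I(v^m_{x_1}))_m,\ \ldots,\ (I(v^m_{x_q}))_m
\]
at a fixed argument involving finitely many $m$. It equals $\E e^{\ii(I(u_0+\dots+u_q)+J(\tilde r))}$. Here $\tilde r$, $u_0$ and $u_j$ are fixed linear combinations of the $r^m$, the $\phi_k$ and the $v^m_{x_j}$, respectively. Their norms are bounded in probability, so Lemma~\ref{lem:pairs} applies with an $o_p(1)$ error.

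Since $\chi(s+t)-\chi(s)-\chi(t)=(e^{\ii s}-1)(e^{\ii t}-1)$, induction on $q$ gives
\[
\Big|\chi\Big(\sum_ju_j\Big)-\sum_j\chi(u_j)+\sum_{j<l}u_ju_l\Big|\le C_q\sum_{j\ne l}u_j^2|u_l| .
\]
Take expectations over the independent hubs. For $j\ne l$, \eqref{eq:small1} gives $\E\langle u_j,u_l\rangle^2\le C\eta$, while \eqref{eq:eta} and \eqref{eq:small2} give $\E\int u_j^2|u_l|\,d\mu\le C\sqrt\eta$. Also $\int\chi(u_0)\,d\mu=-\|u_0\|^2/2+o(1)$ by \eqref{eq:eta}. The conditional characteristic function is therefore
\[
\E e^{\ii J(\tilde r)}\cdot e^{-\|u_0\|^2/2}\cdot\prod_{j=1}^q\exp\int\chi(u_j)\,d\mu+o_p(1).
\]
The other random terms in \eqref{eq:FM} are functions of the hubs, and all terms are tight. So the following three replacements do not affect limits in distribution:
\begin{itemize}
\item $(J(r^m))_m$ is replaced by an independent copy $R_n$;
\item the $Z_{n,k}$ are replaced by independent standard normal variables $Z_k$;
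\item at each hub $x$, $(I(v_x^m))_m$ is replaced by a mark $(y^m)_m$ with the same conditional law, drawn independently of everything else.
\end{itemize}
We regard the mark as part of the point and set $\tilde f^m=f^m+y^m$. The marks are centred, so the first two terms on the second line of \eqref{eq:FM} become $I(\tilde f\ind_\cB)$. Moreover $\|\tilde f\|^2\le\|f\|^2+\|g\|^2\le1$.

\emph{Step 5: the limit of the hubs.} Draw i.i.d.\ marked points $x_1,x_2,\ldots$ by choosing shell $j$ with probability $2^{-j}$ and then sampling from the normalised intensity on that shell. Form a symmetric array. Its $i$th diagonal entry records the shell of $x_i$ and all values $\tilde f^m(x_i)$ and $\gamma_k^m(x_i)$. Its $(i,l)$ entry, for $i\neq l$, records all values $g^m(x_i,x_l)$. Given the shells, each coordinate is bounded in $L^2$. Hence the arrays are tight, and we may assume that they converge in distribution.

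The limit is jointly exchangeable, and subarrays with disjoint index sets are independent. The Aldous--Hoover theorem \cite[Chapter 7]{K05} represents such an array through i.i.d.\ uniform variables $t_i$ and $\zeta_{il}$. The diagonal entries are a function of $t_i$, and the other entries are a function of $(t_i,t_l,\zeta_{il})$ that is symmetric in $(t_i,t_l)$. Call the coordinates of these functions $f_\infty^m$, $\gamma^m_{\infty,k}$ and $g^m_\infty$. The shell coordinate splits $[0,1]$ into sets $\Theta_j$ of length $2^{-j}$. Let $\mu_\infty$ have density $j2^j$ on $\Theta_j$, so that $\mu_\infty(\Theta_j)=j$. By Fatou's lemma, $\|f_\infty\|^2$, $\sum_k\|\gamma_{\infty,k}\|^2$ and $\|g_\infty\|^2$ are at most one with respect to $\mu_\infty$.

The variables $I(\tilde f\ind_\cB)$, $I(\gamma_k\ind_\cB)$ and $J(g\ind_{\cB\times\cB})$ converge jointly to the corresponding integrals over $\Theta_1\cup\dots\cup\Theta_M$. To see this, replace each integration in their compensators by an average over $p$ fresh points from each shell. The $L^2$ error is at most $C_Mp^{-1/2}$, for every $n$ and also in the limit. The numbers of Poisson points in the shells have a law that does not depend on $n$. Given these numbers, the modified variables are fixed linear functions of a finite subarray with prescribed shells, so they converge. Now let $p\to\infty$.

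\emph{Step 6: conclusion.} We may assume that $R_n\toD R$, where $R$ is centred with square-integrable coordinates. By Lemma~\ref{lem:pairs}, its finite-dimensional laws are limits of infinitely divisible laws, so they are infinitely divisible. Such a sequence has the law of a Gaussian sequence plus an independent sequence of compensated Poisson integrals \cite{Ros}. Thus $R^m=\sum_ka'^m_kZ'_k+I'(f'^m)$, for a further normal sequence and a further Poisson process.

Interleave the two normal sequences and take the disjoint union of the two Poisson spaces. The union can be taken to be an atomless standard space of infinite, $\sigma$-finite measure, so it is isomorphic to $[0,\infty)$ with Lebesgue measure. We have shown that $(F^m_{(M)})_m$ converges in distribution to truncations of elements $Q^m\in\cQ_2$. These truncations converge to $Q^m$ in $L^2$ as $M\to\infty$. By \eqref{eq:approx} and \cite[Theorem 3.2]{Bil}, $(F^m)_m\toD(Q^m)_m$.
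\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem~\ref{thm:tight} to $U_n^q$ with $\varepsilon=2^{-m}$, and call the approximation $F_n^{q,m}$. By tightness, all $U_n^q$ and $F_n^{q,m}$ converge jointly along a subsequence, to limits $U^q$ and $F^{q,m}$. By \eqref{eq:poisson} and Proposition~\ref{prop:structure}, the family $(F^{q,m})$ has the law of a family $(Q^{q,m})$ in $\cQ_2$.

The set $\{(x,y):x\neq y\}$ is open, so $\Prob(U^q\neq F^{q,m})\le2^{-m}$. By the Borel--Cantelli lemma, almost surely $F^{q,m}=U^q$ for all large $m$. Hence $Q^{q,m}$ is also eventually constant in $m$. Its final value $Q^q$ belongs to $\cQ$, and $(Q^q)_q$ has the law of $(U^q)_q$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:converse}}

\begin{proof}
The set of attainable laws is weakly closed, by a diagonal argument. So we may assume that $Q$ has the form \eqref{eq:Q}, with finitely many $Z_k$. We may also assume that, in each Poisson variable, $f$, $\gamma_k$ and $g$ are constant on each of $q$ intervals of lengths $m_1,\ldots,m_q$ and vanish elsewhere, and that $g$ is continuous in $\zeta$.

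Let $X_i$ have three independent components. The first is a type, equal to $j\in\{1,\ldots,q\}$ with probability $m_j/n$ and to $0$ otherwise. The second is a finite vector of independent signs $\sigma_{ik}$. The third is a label $\ell_i$, uniform on $\{1,\ldots,n^3\}$.

There are deterministic symmetric tables $z_n$ such that, for every $p$, the variables $z_n(\ell_i,\ell_j)$ with $i<j\le p$ converge jointly to independent uniform variables. Indeed, fill the table with independent uniform entries. For a bounded continuous test function, the conditional expectation given the table has the right limiting mean. Its variance tends to zero, because two independent $p$-tuples of labels are disjoint with probability tending to one. Applying this to a countable determining class of test functions gives the tables.

In the formula for $Q$, replace $Z_k$ by $n^{-1/2}\sum_i\sigma_{ik}$, the Poisson points by the observations of non-zero type, and $\zeta_{ij}$ by $z_n(\ell_i,\ell_j)$. The result converges in distribution to $Q$. It is symmetric in the observations, and each of its terms involves at most two of them. So it has the form \eqref{eq:U}.

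Consider the matrix, indexed by the finite sample space, with entries $h_n(x,y)/2$ off the diagonal and a constant $d_n$ on the diagonal. For large $d_n$ it is the Gram matrix of vectors $\xi_n(x)\in\cH$. With probability tending to one the labels are distinct, and then $\Psi_n-nd_n=U_n$. Finally, let $\bar\xi_n$ be the mean of $\xi_n(X_1)$. Add a new point of probability $n^{-2}$ at which $\xi_n=-(n^2-1)\bar\xi_n$. This centres $\xi_n$, and the new point is observed with probability at most $1/n$.
\end{proof}

\section{Application to hypothesis testing}

We now determine when normal critical values and the wild bootstrap are justified. Both answers use the following Lindeberg condition, which rules out influential observations and influential pairs.

\begin{conditionL}
Let $w_n(x)=f_n(x)^2+\|g_n(x,\cdot)\|^2$. For every $\varepsilon>0$,
\[
\int_{\{w_n>\varepsilon\}}w_n\,d\mu_n+\iint_{\{|g_n|>\varepsilon\}}g_n^2\,d\mu_n^2\to0 .
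\]
\end{conditionL}

\subsection{Normal limits}

\begin{theorem}\label{thm:normal}
We have $U_n\toD N(0,1)$ if and only if $U_n=V_n(f_n,g_n)+o_p(1)$ for canonical pairs that satisfy Condition~$L$, $\|f_n\|^2+\frac12\|g_n\|^2\to1$ and $\|g_n\|_\op\to0$.
\end{theorem}

Sufficiency is a result of the type proved in \cite{hall,dejong,JJ}. The new part is necessity, which assumes nothing about $h_n$. It rests on the fact that the terms of \eqref{eq:Q} cannot cancel to give a light tail.

\begin{lemma}\label{lem:tails}
Let $Q$ be as in \eqref{eq:Q}, and suppose that $-\log\Prob(|Q|>x)/(x\log x)\to\infty$ as $x\to\infty$. Then $b$, $f$, $g$ and all $\gamma_k$ vanish.
\end{lemma}

\begin{proof}
Let $0<\mu(A)<\infty$. Add $p$ independent uniform points $\theta'_i$ of $A$ to the Poisson process, with fresh marks on the new pairs. Let $Q_p$ be the resulting value of \eqref{eq:Q}. The law of the enlarged configuration has density $N(N-1)\cdots(N-p+1)/\mu(A)^p$ with respect to the original law, where $N$ is the number of points in $A$. This density has $L^2$ norm at most $e^{Cp\log p}$. Hence
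\[
\Prob(|Q_p|>\varepsilon p)\le e^{Cp\log p}\,\Prob(|Q|>\varepsilon p)^{1/2}\to0\qquad\text{as }p\to\infty,
\]
that is, $Q_p/p\toP0$. On the other hand,
\[
Q_p-Q=\sum_{i\le p}D_i+\Sigma_p,\qquad\Sigma_p=\sum_{i<j\le p}g(\theta_i',\theta_j',\zeta'_{ij}).
\]
Here $D_i$ is $f(\theta_i')+\sum_k\gamma_k(\theta_i')Z_k$ plus the compensated sum of $g$ over the pairs formed by $\theta_i'$ and an old point. The identity is clear for truncations of \eqref{eq:Q}, and it passes to the limit by absolute continuity. Given the old variables, the $D_i$ are i.i.d.\ and square-integrable, so their average converges to their conditional mean $\bar D$.

It follows that $\Sigma_p/p^2\toP0$, so $\iint_{A\times A}\bar g\,d\mu^2=0$ by the law of large numbers. Since $A$ is arbitrary and $\bar g$ is symmetric, $\bar g=0$. Given the new points, the terms of $\Sigma_p$ are then independent and centred. Lindeberg's theorem gives $\Sigma_p/p\toD N(0,s^2/2)$, where $s^2$ is the average of $g^2$ over $A\times A\times[0,1]$. But $\Sigma_p$ is independent of $\bar D$, and $\bar D+\Sigma_p/p\toP0$. Hence $s=0$ and $\bar D=0$. As $A$ is arbitrary, we get first $g=0$, and then $f=0$ and $\gamma_k=0$.

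Finally, if $b\ne0$, then diagonalising $b$ shows that $\Prob(|Q|>x)\ge e^{-Cx}$ for large $x$. This contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
For sufficiency, restrict $f_n$ and $g_n$ to $\{w_n\le\varepsilon_n\}$. If $\varepsilon_n\to0$ slowly, this changes $I(f_n)+J(g_n)$ by $o(1)$ in $L^2$. Apply Lemma~\ref{lem:pairs} to $t$ times the restricted functions. By Condition~$L$ the exponent tends to $-t^2/2$.

For necessity, Lemma~\ref{lem:L2} gives canonical pairs with $U_n=V_n(f_n,g_n)+o_p(1)$ and $\|f_n\|^2+\frac12\|g_n\|^2\to1$. It suffices to verify the other conditions along a further subsequence of any given subsequence. Run the proof of Proposition~\ref{prop:structure} for this single statistic. By Lemma~\ref{lem:tails}, the hub terms and the matrix $b$ vanish in the limit.

The light part $I(f_n\ind_\cL)+J(g_n\ind_{\cL\times\cL})$ is approximated by the first line of \eqref{eq:FM}, so it also converges to $N(0,1)$. By Fatou's lemma its variance has lower limit at least one. Thus it carries all the variance:
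\[
\|f_n-f_n\ind_\cL\|+\|g_n-g_n\ind_{\cL\times\cL}\|\to0 .
\]
Since $w_n\to0$ uniformly on $\cL$, the first integral in Condition~$L$ tends to zero. Since every $b_{kl}$ tends to zero, \eqref{eq:coef} gives $\|g_n-r\|\to0$. Then $\|g_n\|_\op\to0$ by \eqref{eq:small1}.

Apply Lemma~\ref{lem:pairs} to the light part and take absolute values. This gives
\[
\int(1-\cos f_n)\,d\mu_n+\frac12\iint(1-\cos g_n)\,d\mu_n^2\to\frac12 .
\]
Subtract this from $\frac12(\|f_n\|^2+\frac12\|g_n\|^2)\to\frac12$. The function $z^2/2-1+\cos z$ is non-negative, and it is at least $c_\varepsilon z^2$ for $|z|>\varepsilon$, where $c_\varepsilon>0$. So the second integral in Condition~$L$ tends to zero.
\end{proof}

Lemmas~\ref{lem:tails} and~\ref{lem:L2}, with Proposition~\ref{prop:structure}, also restrict the possible limits of $U_n$. A limit is constant, or normal, or satisfies $\Prob(|Q|>x)\ge e^{-Cx\log x}$ for some $C$ and arbitrarily large $x$. In particular, no non-constant limit is bounded.

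\subsection{Consistency of the wild bootstrap}

The Rademacher wild bootstrap replaces $\xi_n(X_i)$ by $W_i\xi_n(X_i)$. This leaves the diagonal terms of $\Psi_n$ unchanged. The test therefore compares $U_n$ with
\[
U_n^W=\sum_{i<j}W_iW_j\,h_n(X_i,X_j),
\]
where $h_n(x,y)$ is any positive multiple of $\langle\xi_n(x),\xi_n(y)\rangle_{\cH_n}$. As in \cite{FR}, $\Prob_D$ and $\E_D$ are conditional on the data, and $\toDD$ means that the conditional law converges weakly in probability. For a fixed square-integrable degenerate kernel, consistency goes back to \cite{DeMi}. The following theorem holds for every symmetric $h_n$.

\begin{theorem}\label{thm:boot}
Let $\Psi$ be a real random variable. We have both $U_n\toD\Psi$ and $U_n^W\toDD\Psi$ if and only if there are canonical pairs $(0,g_n)$ such that
\begin{itemize}
\item[i)] $U_n-V_n(0,g_n)\toP0$ and $\sum_{i<j}(h_n-g_n)^2(X_i,X_j)\toP0$;
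\item[ii)] Condition~$L$ holds;
\item[iii)] $\frac12\sum_k\lambda_{n,k}(Z_k^2-1)\toD\Psi$, where the $\lambda_{n,k}$ are the eigenvalues of $g_n$ on $L^2(\mu_n)$.
\end{itemize}
In that case $\Psi$ has the law of $\sigma Z_0+\frac12\sum_{k\geq1}\lambda_k(Z_k^2-1)$, with $\sum\lambda_k^2<\infty$ and $Z_0$ a further independent standard normal variable.
\end{theorem}

\begin{lemma}\label{lem:inv}
Suppose that $(0,g_n)$ is canonical, $\sup_n\|g_n\|<\infty$, and Condition~$L$ holds. Then every subsequence has a further subsequence along which $V_n(0,g_n)$ and $\frac12\sum_k\lambda_{n,k}(Z_k^2-1)$ have a common limit in distribution, of the form stated in Theorem~\ref{thm:boot}.
\end{lemma}

\begin{proof}
The second variable has the law of half the double Wiener integral of $g_n$. By \eqref{eq:poisson} and the two isometries, we may restrict $g_n$ to $\{w_n\le\varepsilon_n\}$, where $\varepsilon_n\to0$ slowly. In the proof of Proposition~\ref{prop:structure} we can then take every point to be light, and the $\phi_k$ to be eigenfunctions of $g_n$.

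Order the eigenvalues by absolute value. Along a subsequence, $\lambda_{n,k}\to\lambda_k$ and $\|r\|^2\to2\sigma^2$. By \eqref{eq:eta}, $g_n-r\to0$ uniformly, so $r$ satisfies the second part of Condition~$L$. Lemma~\ref{lem:pairs} gives $J(r)\toD N(0,\sigma^2)$, and the limit has the stated form. The Gaussian series has the same limit, because its terms with $k>k_n$ have uniformly small coefficients and total variance $\|r\|^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boot}]
\emph{Sufficiency.} The characteristic function of the series in iii) has modulus at most $(1+t^2\|g_n\|^2)^{-1/4}$, so $\|g_n\|$ is bounded. By i) we may take $h_n=g_n$, and Lemma~\ref{lem:inv} gives $U_n\toD\Psi$. Make two independent signs $W_i,W_i'$ part of each observation. Then $sU_n^W+tU_n^{W'}$ has a canonical kernel that satisfies Condition~$L$ and has eigenvalues $s\lambda_{n,k}$ and $t\lambda_{n,k}$. Hence $(U_n^W,U_n^{W'})$ converges to two independent copies of $\Psi$. It follows that $\E_De^{\ii tU_n^W}\to\E e^{\ii t\Psi}$ in $L^2$ for every $t$, which gives $U_n^W\toDD\Psi$.

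\emph{Necessity.} Put $T_n=\sum_{i<j}h_n(X_i,X_j)^2=\E_D(U_n^W)^2$. It is tight by \eqref{eq:PZ}, and $\E_D(U_n^W)^4\le81T_n^2$. So the first two conditional moments converge, and $T_n\toP\E\Psi^2<\infty$.

We first show that the row sums $s_i=\sum_{j\ne i}h_n(X_i,X_j)^2$ are uniformly small. Let $p$ be $T_n-\E\Psi^2$ evaluated on the swapped sample. Then $\E_Wp^2\toP0$ by \eqref{eq:PZ}. The sum over $i$ of the squared changes in $p$ caused by flipping $W_i$ has conditional mean at most $8\E_Wp^2$. Therefore
\[
\max_i|s_i-s_i'|\toP0,\qquad\text{where}\quad s_i'=\sum_{j\ne i}h_n(X_i',X_j)^2.
\]
The $s_i$ are exchangeable and their sum is tight, so $s_1\toP0$. Let $i^*$ maximise $s_i$. Since $X'_{i^*}$ is independent of the sample, $s'_{i^*}$ is at most a sum of two variables that are each stochastically dominated by $s_1$. Hence $\max_is_i\toP0$.

Lemma~\ref{lem:degree} now gives $\delta_n\to0$ and symmetric functions $h_n'$ such that $|h_n'|\le\delta_n$, $\|h_n'(x,\cdot)\|^2\le\delta_n$ and $\sup_n\|h_n'\|<\infty$. With probability tending to one, $h_n'=h_n$ at all pairs of the sample. Put
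\[
\beta(x)=\E h_n'(x,X_1),\qquad\bar\beta=\E\beta(X_1),\qquad g_n(x,y)=h_n'(x,y)-\beta(x)-\beta(y)+\bar\beta .
\]
Since $|\beta|\le\sqrt{\delta_n/n}$, the canonical pair $(0,g_n)$ satisfies ii). Moreover,
\[
U_n=V_n(0,g_n)+\Lambda_n+o_p(1),\qquad\Lambda_n=\sum_ib_n(X_i),\qquad b_n=(n-1)(\beta-\bar\beta/2).
\]
The sum $\Lambda_n$ is tight, so $n\E(b_n^2\wedge1)\le C$ by Lemma~\ref{lem:linear}. As $b_n^2\le4n\delta_n$, this implies $\E b_n^2\to0$. Since $(n-1)\beta=b_n+\E b_n$, we get $\|h_n'-g_n\|\to0$. This proves the second part of i).

Multiplying $g_n$ by the signs of its two arguments does not change its non-zero eigenvalues. Thus $U_n^W\toD\Psi$ and Lemma~\ref{lem:inv} give iii), and then $V_n(0,g_n)\toD\Psi$.

Finally, let $(A,\Lambda)$ be a subsequential limit of $(V_n(0,g_n),\Lambda_n)$. Both $A$ and $A+\Lambda$ have the law of $\Psi$, so $\Lambda$ is centred and square-integrable. By Lemma~\ref{lem:L2}, $\Lambda_n=V_n(f_n,0)+o_p(1)$, where $V_n(f_n,0)^2$ is uniformly integrable. The product $V_n(f_n,0)V_n(0,g_n)$ is then uniformly integrable, and it has mean zero. So $\E A\Lambda=0$, and $\E(A+\Lambda)^2=\E A^2$ forces $\Lambda=0$. This proves the first part of i).
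\end{proof}

\subsection{Validity without consistency}

A test needs only its $p$-value, $p_n=\Prob_D(U_n^W\ge U_n)$, to be asymptotically uniform. This is weaker than consistency. When all the jumps come from isolated pairs, it also has an exact criterion.

\begin{theorem}\label{thm:pvalue}
Let $h_n=g_n$ be canonical, with $\sup_n\|g_n\|<\infty$, $\|g_n\|_\op\to0$ and $\sup_x\|g_n(x,\cdot)\|\to0$. Suppose that $U_n\toD\Psi$ and that $\Psi$ has no atoms. Then $p_n$ converges in distribution to the uniform law on $[0,1]$ if and only if $\Psi$ is symmetric about zero.
\end{theorem}

\begin{proof}
By \eqref{eq:poisson} and Lemma~\ref{lem:pairs}, $\Psi$ is infinitely divisible, with exponent $\psi(t)=\lim\frac12\iint\chi(tg_n)\,d\mu_n^2$. Take $M$ independent bootstrap replicates $U_n^1,\ldots,U_n^M$. Apply the same lemma to $t_0U_n+\sum_mt_mU_n^m$, with the signs as part of the observations. The limiting exponent is
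\[
2^{-M}\sum_{e\in\{-1,1\}^M}\psi(t_0+t_1e_1+\dots+t_Me_M).
\]
So the joint limit of $(U_n,U_n^1,\ldots,U_n^M)$ is $\sum_e(1,e)D_e$, where the $D_e$ are i.i.d.\ with exponent $2^{-M}\psi$. They have no atoms, because their sum has none. Hence the coordinates of the limit are almost surely distinct.

If $\Psi$ is symmetric, then $\psi$ is even and the limit is exchangeable. Thus $\E p_n^M\to1/(M+1)$ for every $M$, and these are the moments of the uniform law.

For the converse, take $M=2$. Let $F$ and $G$ be the distribution functions of $D_e$ and $-D_e$. Then
\[
\E(2p_n-1)^2\to\E\big[\sgn(D_{--}+D_{-+})\sgn(D_{--}+D_{+-})\big]=\int(2G-1)^2dF .
\]
By reflection, $\int(2G-1)^2dF=\int(2F-1)^2dG$. Integration by parts then gives a version of an identity of Lehmann \cite{Leh}:
\[
\int(2G-1)^2dF=\frac13+\int(F-G)^2\,d(F+G).
\]
If $p_n$ is asymptotically uniform, the left side equals $1/3$. Since $F$ and $G$ are continuous, they coincide, and so $\Psi$ is symmetric.
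\end{proof}

\section{An application to conditional independence testing}

The kernelised version \cite{FR} of the generalised covariance measure \cite{SP} is based on $S_n(\omega)=n^{-1/2}\sum_iR_i\,\omega(\mathbf z_i)$. Here $\mathbf z_i\in\R^d$ is the conditioning variable and $R_i$ is the product of two regression residuals. We use the true residuals, so $\E(R_i\mid\mathbf z_i)=0$ under the null hypothesis. We use the kernel $K(z,z')=\exp(-|z-z'|^2/\ell_n^2)$, and ask how small its length-scale may be.

\begin{proposition}
Let $(R_i,\mathbf z_i)$ be i.i.d.\ with a fixed law. Suppose that $\mathbf z_1$ has a bounded density $p$, and that $R_1$ is bounded, centred, not almost surely zero, and independent of $\mathbf z_1$. Let $\ell_n\to0$ and $\tau_n=n^2\ell_n^d\to\tau\in(0,\infty]$. If $\tau=\infty$, the wild bootstrap $p$-value is asymptotically uniform. If $\tau<\infty$, it is asymptotically uniform if and only if $R_1$ is symmetric.
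\end{proposition}

\begin{proof}
Take $g_n(X_i,X_j)=R_iR_jK(\mathbf z_i,\mathbf z_j)/\sqrt{\tau_n}$, which is canonical. Since $p$ is bounded,
\[
|g_n|\le C/\sqrt{\tau_n},\qquad\|g_n(x,\cdot)\|^2\le C/n,\qquad\|g_n\|_\op\le\sup_x\int|g_n(x,\cdot)|\,d\mu_n\le C\ell_n^{d/2}.
\]
Also $\int p(z)p(z+\ell_nu)\,dz\to\int p^2$ boundedly, so $\|g_n\|$ has a positive limit. If $\tau=\infty$, Theorem~\ref{thm:boot} applies with a non-degenerate normal limit.

If $\tau<\infty$, Lemma~\ref{lem:pairs} gives an infinitely divisible limit, of the kind found in \cite{JJ}, with exponent
\[
\psi(t)=\frac\tau2\Big(\int p^2\Big)\int_{\R^d}\E\,\chi\big(tR_1R_2e^{-|u|^2}/\sqrt\tau\big)\,du .
\]
Its L\'evy measure is infinite, so the limit has no atoms \cite[Theorem 27.4]{Sato}. For $k\ge2$, its $k$th cumulant is a positive multiple of $(\E R_1^k)^2$. Since $R_1$ is bounded and centred, the limit is symmetric exactly when $R_1$ is. Now apply Theorem~\ref{thm:pvalue}.
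\end{proof}

\section{Conclusion}

We have found every limit law of a kernelised sum of i.i.d.\ functionals, with no assumption on the kernel or on the distribution. The chi-squared, normal and infinitely divisible limits in the literature are special cases of one formula. Among all these laws, the Rademacher wild bootstrap can consistently estimate only the centred chi-squared mixtures with an added normal term.

Three questions remain outside these results. The parameters in \eqref{eq:Q} are not determined by the law of $Q$, and we have not given a criterion for convergence to a prescribed non-normal law. We have characterised asymptotically uniform $p$-values only under the hypotheses of Theorem~\ref{thm:pvalue}. Finally, statistics with dependent summands, such as the kernel log-rank statistic, are covered only when they can be written as \eqref{eq:U} up to an $o_p(1)$ term.

\begin{thebibliography}{99}\small
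\bibitem{BDMM} B.~B. Bhattacharya, S.~Das, S.~Mukherjee and S.~Mukherjee. Fluctuations of quadratic chaos. \emph{Comm. Math. Phys.} 405, 2024.
\bibitem{BMM} B.~B. Bhattacharya, S.~Mukherjee and S.~Mukherjee. Asymptotic distribution of Bernoulli quadratic forms. \emph{Ann. Appl. Probab.} 31, 2021.
\bibitem{Bil} P.~Billingsley. \emph{Convergence of Probability Measures}, 2nd ed. Wiley, 1999.
\bibitem{BCCV} C.~Borgs, J.~Chayes, H.~Cohn and V.~Veitch. Sampling perspectives on sparse exchangeable graphs. \emph{Ann. Probab.} 47, 2019.
\bibitem{CD} N.~Chakraborty and S.~Das. Berry--Esseen bounds and bootstrap approximations for the Hilbert-space norm of $U$-statistics. arXiv:2608.25463, 2026.
\bibitem{DDMS} A.~Dabrowski, H.~Dehling, T.~Mikosch and O.~Sharipov. Poisson limits for $U$-statistics. \emph{Stochastic Process. Appl.} 99, 2002.
\bibitem{DeMi} H.~Dehling and T.~Mikosch. Random quadratic forms and the bootstrap for $U$-statistics. \emph{J. Multivariate Anal.} 51, 1994.
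\bibitem{dejong} P.~de Jong. A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 1987.
\bibitem{DP} C.~D\"obler and G.~Peccati. The fourth moment theorem on the Poisson space. \emph{Ann. Probab.} 46, 2018.
\bibitem{DM} E.~B. Dynkin and A.~Mandelbaum. Symmetric statistics, Poisson point processes, and multiple Wiener integrals. \emph{Ann. Statist.} 11, 1983.
\bibitem{FR} T.~Fern\'andez and N.~Rivera. A general framework for the analysis of kernel-based tests. arXiv:2209.00124, 2022.
\bibitem{GZ} E.~Gin\'e and J.~Zinn. A remark on convergence in distribution of $U$-statistics. \emph{Ann. Probab.} 22, 1994.
\bibitem{GK} B.~V. Gnedenko and A.~N. Kolmogorov. \emph{Limit Distributions for Sums of Independent Random Variables}. Addison-Wesley, 1954.
\bibitem{gretton} A.~Gretton, K.~Borgwardt, M.~Rasch, B.~Sch\"olkopf and A.~Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.} 13, 2012.
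\bibitem{hall} P.~Hall. Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14, 1984.
\bibitem{huang} K.~H. Huang, X.~Liu, A.~Duncan and A.~Gandy. A high-dimensional convergence theorem for $U$-statistics with applications to kernel-based testing. \emph{COLT}, 2023.
\bibitem{JJ} S.~R. Jammalamadaka and S.~Janson. Limit theorems for a triangular scheme of $U$-statistics with applications to inter-point distances. \emph{Ann. Probab.} 14, 1986.
\bibitem{K90} O.~Kallenberg. Exchangeable random measures in the plane. \emph{J. Theoret. Probab.} 3, 1990.
\bibitem{K05} O.~Kallenberg. \emph{Probabilistic Symmetries and Invariance Principles}. Springer, 2005.
\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{LZ} R.~Lata{\l}a and J.~Zinn. Necessary and sufficient conditions for the strong law of large numbers for $U$-statistics. \emph{Ann. Probab.} 28, 2000.
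\bibitem{Leh} E.~L. Lehmann. Consistency and unbiasedness of certain nonparametric tests. \emph{Ann. Math. Statist.} 22, 1951.
\bibitem{spark} X.~Liu, Y.~Yang and W.~Xu. SPARK: a general goodness-of-fit assessment via residual projection. arXiv:2609.37705, 2026.
\bibitem{NP} I.~Nourdin and G.~Poly. Convergence in law in the second Wiener/Wigner chaos. \emph{Electron. Commun. Probab.} 17, 2012.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{PT} G.~Peccati and M.~Taqqu. Central limit theorems for double Poisson integrals. \emph{Bernoulli} 14, 2008.
\bibitem{Ros} J.~Rosi\'nski. Representations and isomorphism identities for infinitely divisible processes. \emph{Ann. Probab.} 46, 2018.
\bibitem{Sato} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\bibitem{SP} R.~Shah and J.~Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 2020.
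\end{thebibliography}

\appendix
\section{Auxiliary results}

\begin{lemma}\label{lem:degree}
For each $n$, let $Y_1,\ldots,Y_n$ be i.i.d., let $H=H_n$ be symmetric, and write $H_{ij}=H(Y_i,Y_j)$. Suppose that $\sum_{i<j}H_{ij}^2$ is tight. For $t,M>0$, put
\begin{gather*}
G_t=\{y:n\E(H(y,Y_1)^2\wedge1)\le t\},\qquad\alpha(t)=\limsup_nn\Prob(Y_1\notin G_t),\\
\beta(t,M)=\limsup_nn^2\Prob(Y_1,Y_2\in G_t,\ |H_{12}|>M).
\end{gather*}
Then $\alpha(t)\to0$ as $t\to\infty$. For each $t$, $\beta(t,M)\to0$ as $M\to\infty$, and
\[
\sup_nn^2\E\big[(H_{12}^2\wedge1)\ind_{\{Y_1,Y_2\in G_t\}}\big]<\infty.
\]
If also $\max_i\sum_{j\ne i}H_{ij}^2\toP0$, then $\alpha$ and $\beta$ vanish identically.
\end{lemma}

\begin{proof}
With probability at least $1-\exp(-\lfloor n/2\rfloor\Prob(Y_1\notin G_t))$, one of the first $\lfloor n/2\rfloor$ points lies outside $G_t$. Condition on the first such point $y$. The sum of $H(y,Y_j)^2\wedge1$ over the second half of the sample has mean $m\ge t/2$ and variance at most $m$. By the Paley--Zygmund inequality it is at least $t/4$ with probability at least $t/(4t+8)$. This proves both claims about $\alpha$.

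Let $k$ be symmetric with values in $[0,1]$, and suppose that $n\E k(y,Y_1)\le t'$ for all $y$. Only overlapping pairs are correlated, so $\Sigma=\sum_{i<j}k(Y_i,Y_j)$ has $\Var\Sigma\le(1+2t')\E\Sigma$. For $k=(H^2\wedge1)\ind_{G_t\times G_t}$, the sum $\Sigma$ is tight, so $\E\Sigma$ is bounded by Chebyshev's inequality. For $k=\ind_{\{|H|>M\}}\ind_{G_t\times G_t}$ we can take $t'=t/(M^2\wedge1)$, and then
\[
\Prob\Big(\max_{i<j}|H_{ij}|>M\Big)\ge\Prob(\Sigma>0)\ge\frac{\E\Sigma}{\E\Sigma+1+2t'}.
\]
This proves both claims about $\beta$.
\end{proof}

The next lemma is classical.

\begin{lemma}\label{lem:linear}
Suppose that $\Prob(|\sum_ib_n(X_i)|>M)\le\varepsilon\le1/40$ for all large $n$. Then, for large $n$, there are functions $\tilde b_n$ with $nP_n(\tilde b_n\ne b_n)\le16\varepsilon$ and $n|\E\tilde b_n(X_1)|+n\E\tilde b_n(X_1)^2\le C$.
\end{lemma}

\begin{proof}
L\'evy's inequality gives $\Prob(\max_i|b_n(X_i)-b_n(X_i')|>2M)\le4\varepsilon$. Hence $n\Prob(|b_n(X_1)-b_n(X_1')|>2M)\le8\varepsilon$. If $m_n$ is a median of $b_n(X_1)$, it follows that $nP_n(|b_n-m_n|>2M)\le16\varepsilon$. Let $\tilde b_n$ equal $m_n$ on this set and $b_n$ elsewhere.

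The sum $\sum_i\tilde b_n(X_i)$ lies in $[-M,M]$ with probability above $1/2$, and its centred summands are bounded by $4M$. Its variance is therefore bounded, since otherwise the central limit theorem would make that probability tend to zero along a subsequence. Its mean is then bounded by Chebyshev's inequality.
\end{proof}

The last proof uses the familiar device of testing for low degree by taking differences.

\begin{lemma}\label{lem:L2}
If $U_n\toD U$ and $\E U^2<\infty$, then $U_n=\E U+V_n(f_n,g_n)+o_p(1)$ for canonical pairs such that $V_n(f_n,g_n)^2$ is uniformly integrable. If $U_n$ has the form $\sum_ib_n(X_i)$, one can take $g_n=0$.
\end{lemma}

\begin{proof}
Let $\tilde U_n$ be $U_n$ clipped to $[-M_n,M_n]$, where $M_n\to\infty$ so slowly that $\E\tilde U_n^2\to\E U^2$. Then $\tilde U_n^2$ is uniformly integrable and $\Prob(\tilde U_n\ne U_n)\to0$.

Colour the indices $1,\ldots,n$ independently and uniformly with three colours. For a statistic $F$, let $\Delta_cF$ be $F$ minus its value when $X_i$ is replaced by $X_i'$ for all $i$ of colour $c$. A pair cannot carry three colours, so $\Delta_1\Delta_2\Delta_3U_n=0$. Thus $\Delta_1\Delta_2\Delta_3\tilde U_n$ vanishes with probability tending to one. It is a signed sum of eight variables distributed as $\tilde U_n$, so it tends to zero in $L^2$.

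Let $\tilde U_n=\sum_{S\subseteq\{1,\ldots,n\}}\tilde U_{n,S}$ be the Hoeffding decomposition. By orthogonality,
\[
\E(\Delta_1\Delta_2\Delta_3\tilde U_n)^2=8\sum_S\Prob(S\text{ carries all three colours})\,\E\tilde U_{n,S}^2\ge\frac{16}9\sum_{|S|\ge3}\E\tilde U_{n,S}^2 .
\]
So the components with $|S|\ge3$ are negligible in $L^2$. By symmetry, the remaining components add up to $\E\tilde U_n+V_n(f_n,g_n)$ for a canonical pair, and $\E\tilde U_n\to\E U$. For a sum, use two colours instead of three.
\end{proof}

\end{document}
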